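# Strategic arrivals to a slotted queue with two service-time beliefs: computing an equilibrium is PPAD-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson population of customers choose time slots in which to join a first-come first-served single-server queue, each minimizing her expected wait. In the model of Ravner and Sakuma there are two types of customers, who disagree about the service-time distribution. We prove that, for general finitely supported service times, computing an approximate equilibrium of this game is PPAD-complete. Hardness holds even when all durations and mean population sizes are polynomially bounded, the permitted error is one time unit, and the two beliefs differ only by a constant added to every job. Games of the same kind can have $2^n-3$ equilibria while their size is polynomial in $n$. Both phenomena disappear when beliefs are exact Bayesian posteriors of a common prior. The equilibrium arrival rates are then unique, and an approximate equilibrium can be computed in time polynomial in the size, the inverse error and the inverse of the smallest mean population. A special case proves the uniqueness conjecture of Sakuma, Masuyama and Fukuda for homogeneous customers.

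## 1 Introduction

Customers who choose when to join a queue must forecast how quickly it will move, and their forecasts need not agree. Ravner and Sakuma [16] model this with two populations, pessimists and optimists, each evaluating delays under its own service-time distribution. For slotted time and general service times they propose an iterated best-response algorithm. It converged in all their experiments, but they leave open both its convergence and the uniqueness of equilibrium.

There is a reason to expect this game to be easy. Once the two equilibrium waiting times are known, the total arrival rates follow from a forward recursion. So there are only two unknown numbers, and with a single belief the one unknown can be found by bisection. We show that the second belief makes the problem as hard as finding a Nash equilibrium of an arbitrary bimatrix game. The forward recursion can carry out any computation, and the requirement that both populations arrive in full feeds two of its outputs back to its inputs.

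**Main contributions.**

- *Complexity:* For two beliefs with general finitely supported service times, finding an approximate equilibrium of the slotted game is PPAD-complete (Theorem 1). Unless all of PPAD is solvable in polynomial time, no algorithm, best-response or otherwise, always finds one in polynomial time.
- *Multiplicity:* There are two-belief games of size polynomial in $n$ with at least $2^n-3$ equilibria, whose total arrival rates are pairwise different (Theorem 2).
- *Common prior:* If the service-time distribution is drawn once a day and customers update a common prior on private signals, equilibrium arrival rates are unique. For finitely supported service times they can also be approximated efficiently, provided no signal is extremely rare (Theorem 3). Any finite number of states and signals is allowed.

The hard instances use long slots and irregular service-time distributions. We make no hardness claim for exponential service in continuous time.

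**Background and related literature.** The arrival game originates with Glazer and Hassin [9], and Hassin and Kleiner [10] treat it without early arrivals. For homogeneous customers in continuous time, uniqueness results appear in [12, 2]. The slotted game is due to Sakuma, Masuyama and Fukuda [17], who leave its uniqueness open (their Remark 4.1). The survey [11] names existence, uniqueness and reliable computation as the main difficulties of stochastic games with several classes. For deterministic bottlenecks, [13] studies monotonicity of the cost map and [1] proves instability of a class of day-to-day dynamics. We know of no earlier PPAD-hardness result for the choice of arrival times at a single queue.

The class PPAD was introduced in [15]. Our reduction starts from the two-dimensional fixed-point problem of Chen and Deng [4]. The closest technique is that of Mehta [14], who encodes that problem in a piecewise-linear circuit with two inputs; see also [6]. Those encodings extract binary digits and need exact or exponentially accurate gates, whereas our queue provides only polynomial accuracy. We therefore combine the averaging method of [5] with a Gray code. The fact that a Gray expansion has at most one ambiguous digit is familiar from exact real arithmetic [18].

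**Paper organization.** Section 2 defines the game. Section 3 shows that it contains a family of games with affine costs, and Section 4 shows that their equilibria execute programs. Section 5 proves the results on hardness and multiplicity. Section 6 treats a common prior, and Section 7 concludes. Two longer proofs are in the appendices.

## 2 Model and Preliminaries

The slots are $0,\dots,T$, and slot $t$ starts at time $t\tau$, where $\tau$ is a positive integer. Customers arrive at the starts of slots. They are served in order of arrival, with ties broken at random. The numbers of customers of types $a$ and $b$ are independent Poisson variables with means $\lambda_a$ and $\lambda_b$. Type $i$ believes that *all* service times are independent copies of a positive integer variable $X_i$ with mean $\chi_i$, where $\chi_a>\chi_b$.

If type $i$ uses the arrival distribution $p_i$, the mean number of arrivals in slot $t$ is $n_t=\lambda_ap_{a,t}+\lambda_bp_{b,t}$. Let $V_{i,t}$ be the workload just before slot $t$ under belief $i$. Thus $V_{i,0}=0$, and $V_{i,t+1}$ is the positive part of $V_{i,t}$ plus the work arriving in slot $t$ minus $\tau$. As in [16, Section 5], the expected wait is
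$$w_{i,t}=\mathbb E V_{i,t}+\chi_in_t/2. \tag{1}$$

**Definition 1.** Type $i$ *uses* slot $t$ if $p_{i,t}>0$. A profile is an *$\varepsilon$-equilibrium* if $w_{i,t}\le\min_sw_{i,s}+\varepsilon$ whenever type $i$ uses $t$. An *equilibrium* is a $0$-equilibrium.

**Definition 2.** An *instance* has finitely supported service times and rational data. Its *size* is $T+\tau+\lambda_a+\lambda_b$, plus the largest possible service time, plus the bit length of the data.

Durations and populations are thus counted in unary, so hardness cannot come from large numbers.

Consider one belief $X$, and let $I_t$ be the idle time accumulated before slot $t$. An extra job of size $X$ in slot $s<t$ raises $V_t$ by $(X-(I_t-I_s))^+$. Differentiating in a Poisson mean amounts to adding one job. Hence, with $X$ independent of the queue,
$$\frac{\partial w_t}{\partial n_s}=\begin{cases}\mathbb E(X-(I_t-I_s))^+,&s<t,\\ \chi/2,&s=t,\\0,&s>t.\end{cases} \tag{2}$$
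In particular, all these derivatives lie in $[0,\chi]$.

Let $\Pi$ be Euclidean projection onto the set of profiles. If $\theta>0$ and $p'=\Pi(p-\theta F)$, the optimality conditions for the projection give
$$p'_{i,t}>0\ \Longrightarrow\ F_{i,t}\le\min_sF_{i,s}+2\|p'-p\|_\infty/\theta. \tag{3}$$
The equilibria are exactly the fixed points of $p\mapsto\Pi(p-w(p))$.

**Lemma 1.** *Finding an $\varepsilon$-equilibrium, with $\varepsilon>0$ given in binary, is in PPAD.*

*Proof.* To evaluate $w$ within $2^{-k}$, discard the outcomes with more than a constant times $k+\text{size}$ customers. Then run the workload recursion on the pair (number of arrivals, workload). The result is $e^{-\lambda_a-\lambda_b}$ times a polynomial in $p$, and the factor can be rounded to a rational number. This gives an approximation $\hat w$ that is computable in polynomial time and has at most an exponential Lipschitz constant.

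For a polynomially computable and polynomially continuous self-map of a polytope, finding a point moved by less than a given amount is in PPAD [8, Proposition 2.2]. Apply this to $p\mapsto\Pi(p-\hat w(p))$. By (2) and (3), the image of such a point is an $\varepsilon$-equilibrium when the accuracies are high enough. ∎

## 3 Linear approximation

A *linear game* consists of an even $T\ge2$, masses $\Lambda_b>0$ and $\Lambda_a\ge T+\Lambda_b+6$, and weights $h_1\ge\dots\ge h_H\ge0$ with sum one. Put $\Lambda=\Lambda_a+\Lambda_b$. Type $i$ divides its mass into amounts $m^i_t\ge0$. Write $m_t=m^a_t+m^b_t$ and $M_t=\sum_{s\le t}m_s$, with $M_t=0$ for $t<0$. The costs are
$$c_a(t)=\frac{M_t+M_{t-1}}2-t,\qquad c_b(t)=\frac{M_t+M_{t-1}}2-\sum_jh_jM_{t-j}. \tag{4}$$
Definition 1 applies to these costs. Here the pessimists expect a server that never rests, and the optimists expect delay only from rare long jobs.

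**Lemma 2.** *Given a linear game and $0<\varepsilon\le1/T$, one can construct an instance with $X_a=X_b+d$, for a positive integer $d$, with the following property. If $(p_a,p_b)$ is a $1$-equilibrium, then $(\Lambda_ap_a,\Lambda_bp_b)$ is an $\varepsilon$-equilibrium of the linear game. The size and construction time are polynomial in $T,H,\Lambda,1/\varepsilon$ and the bit length of the data.*

*Proof.* Let $\mathbb P(J\ge j)=h_j/h_1$ for $j\ge1$, so that $\mathbb E(J-j)^+=(1-h_1-\dots-h_j)\mathbb EJ$. Choose integers $\nu_0$, $1/\pi$ and $d$, in this order, each a sufficiently large polynomial in $\lceil\Lambda\rceil$, $H$, $\lceil1/\varepsilon\rceil$ and its predecessors. With $B$ an independent Bernoulli$(\pi)$ variable, set
$$\tau=\nu_0d,\quad X_b=1+\tau BJ,\quad X_a=X_b+d,\quad \nu=\tau/\chi_a,\quad\lambda_i=\nu\Lambda_i.$$
Then $\nu_0/2\le\nu\le\nu_0$ and $n_t=\nu m_t$.

Under belief $b$, removing the unit part of every job changes (1) by at most $\nu\Lambda$. If at most one job has $B=1$, the remaining workload at $t$ is the sum of $\tau B(J-(t-s))^+$ over jobs in slots $s<t$. Otherwise the two differ by at most $\tau H$ times the number of such jobs, which contributes at most $\tau H(\nu\pi\Lambda)^2$ in expectation. Therefore
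$$\Big|\frac{w_{b,t}}{\nu\pi\tau\,\mathbb EJ}-c_b(t)\Big|\le\frac{\Lambda}{\pi\tau}+H\nu_0\pi\Lambda^2\le\frac\varepsilon4.$$

Under belief $a$, let $\tau\mathcal A_t$ be the work arriving up to slot $t$. Then $\mathbb E\mathcal A_t=M_t$ and $\operatorname{Var}\mathcal A_T\le8\Lambda/\nu_0+2\nu_0\pi\Lambda H^2$. Define $v_0=0$ and $v_{t+1}=(v_t+m_t-1)^+$. Solving the two recursions gives $|V_{a,t}/\tau-v_t|\le2\max_s|\mathcal A_s-M_s|$. By Doob's inequality, $w_{a,t}/\tau$ is within $\varepsilon/4$ of $\tilde c_a(t):=v_t+m_t/2$.

Both normalizing factors exceed $4/\varepsilon$, so a $1$-equilibrium gives an $\varepsilon$-equilibrium for the costs $(\tilde c_a,c_b)$. It remains to show that $\tilde c_a=c_a$ at such a profile.

We have $\tilde c_a(t)-\tilde c_a(t-1)\ge(m_t+m_{t-1})/2-1$. So $m_t+m_{t-1}\le2+2\varepsilon$ whenever $a$ uses $t\ge1$. Pairing consecutive slots shows that $a$ puts mass at most $T+1$ after slot $0$, hence at least $\Lambda_b+5$ in slot $0$. It follows that $\tilde c_a(t)\ge(\Lambda_b+4)/2$ for all $t$. For $t\ge1$ we also have $m_t\le\max\{3,\Lambda_b\}$, so $v_t>0$. Thus $v_t=M_{t-1}-t$, as required. ∎

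The pairing argument also shows that type $a$ uses slot $0$ in every $\varepsilon$-equilibrium of a linear game with $\varepsilon\le1/T$.

## 4 Equilibrium dynamics

**Definition 3.** A *program* with $N\ge100$ steps consists of:

- instructions $(K_n,\beta_n)$ for $1\le n\le N$, with $K_n\in\{0\}\cup[1,5]$ and $|\beta_n|\le6$;
- weights $\omega_1=1$ and $\omega_2,\dots,\omega_N\ge0$, with $\sum_{k\ge2}k\omega_k\le1/10$;
- a *test step* $g$ with $K_g=0$, and targets $Y^*,Z^*\in[1,6]$.

Put $\Omega=\sum_k\omega_k$. A *$\delta$-solution* consists of real numbers $C,E$ and $Y_0,\dots,Y_N\ge0$ that satisfy each of the following equations within $\delta$, where $Y_n=Y_0$ for $n<0$:
$$Y_0=|C|, \tag{P1}$$
$$Y_n=|Y_{n-1}-K_n|+\tfrac18\Big(\beta_n+E-\sum_k\omega_kY_{n-k}\Big)^+, \tag{P2}$$
$$E+\Omega Y_{g-1}=Z^*, \tag{P3}$$
$$C+Y_N=Y^*. \tag{P4}$$

**Proposition 1.** *Given a program and $\delta\in(0,1)$, one can construct a linear game and an $\varepsilon\in(0,1/T]$ such that every $\varepsilon$-equilibrium determines a $\delta$-solution. The numbers $T,H,\Lambda,1/\varepsilon$ are polynomial in $N/\delta$. The solution is a continuous function of $(m_t)$. The construction and this function are computable in time polynomial in $N/\delta$ and the bit length of their inputs.*

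The proof is in Appendix A. The idea is as follows. Once the opening crowd has partly cleared, pessimists are content with the pattern $0,2,0,2,\dots$. They are equally content with $2x,\,2-2x,\,2x,\dots$, so their arrivals preserve the number $x$, which serves as a register.

Optimists who enter an odd slot lower $x$, and the constraint $m_t\ge0$ reflects it at zero. Optimists who enter even slots raise $x$ by an amount that depends on its earlier values. These are the two terms of (P2). The unknowns $C$ and $E$ encode the two equilibrium costs. Equations (P3) and (P4) express that the optimists, and the whole population, arrive in full.

## 5 Computing equilibrium distributions

Write $[z]=\min\{1,\max\{0,z\}\}$ and $\varepsilon_0=10^{-3}$. A *two-loop circuit* is a system of equations
$$z_i=[f_i(z_1,\dots,z_{i-1})]\quad(3\le i\le m),\qquad z_1=z_{m-1},\quad z_2=z_m.$$
Each $f_i$ is affine in at most $100$ variables, with all coefficients at most $300$ in absolute value, and $f_m$ does not involve $z_{m-1}$. A *solution* is a point of $[0,1]^m$ that satisfies every equation within $\varepsilon_0$.

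**Lemma 3.** *Finding a solution of a two-loop circuit is PPAD-hard.*

*Proof.* The following problem is PPAD-hard [4]; this formulation is from [14, Section 2.2]. A Boolean circuit colours $\{0,\dots,2^n-1\}^2$ with colours $0,1,2$. The bottom side has colour $2$, the rest of the left side has colour $1$, and the rest of the boundary has colour $0$. The task is to find a unit square containing all three colours.

*Reading a coordinate.* For $z\in\{z_1,z_2\}$ put $\xi_1=z$, and use gates to compute
$$\xi_{k+1}=\big[[6\xi_k-1]-[6\xi_k-4]\big],\qquad b_{k,r}=[300\xi_k-99-r],$$
for $k\le n$ and $1\le r\le100$. Call sample $r$ *good* if no $\xi_k$ with $k\le n$ lies in the open interval $\big(\frac{99+r}{300},\frac{100+r}{300}\big)$. In a good sample every $b_{k,r}$ is within $\varepsilon_0$ of a bit. Read these $n$ bits as the binary reflected Gray code of an integer.

If $\xi_k\in[\frac13,\frac23]$, then $\xi_{k+1}\ge1-3\varepsilon_0$. If $\xi_k\notin(\frac16,\frac56)$, then $\xi_{k+1}\le3\varepsilon_0$. So at most one $\xi_k$ lies in $[\frac13,\frac23]$, and at most one sample is bad. Good samples can differ only in that digit, and any later digits are $1,0,\dots,0$. Two such Gray words encode equal or consecutive integers. Moreover, all samples give $0$ if $z\le\frac16$, and all give $2^n-1$ if $z\ge\frac56$.

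*Averaging.* For each $r$, decode sample $r$ of both coordinates and compute the three colour indicators of the resulting grid point. The gate $[5-3u-3v]$ computes NAND without accumulating errors. At least $98$ samples are good in both coordinates, and their grid points lie in one unit square.

Let $\pi_j$ be the fraction of these samples with colour $j$. Let $F_j$ be a gate averaging the $100$ indicators of colour $j$, so $|F_j-\pi_j|\le0.022$. Close the loops with the gates $[z_i+F_i-F_0]$ for $i=1,2$.

If $\pi_i-\pi_0\ge0.1$, then $z_i\ge1-2\varepsilon_0$. The good samples then have $i$th coordinate $2^n-1$, where colour $i$ does not occur, a contradiction. If $\pi_i-\pi_0\le-0.1$, they have $i$th coordinate $0$, where colour $0$ does not occur, again a contradiction. Hence $|\pi_i-\pi_0|<0.1$ for $i=1,2$, and all three colours are present. ∎

**Lemma 4.** *From a two-loop circuit one can construct in polynomial time a program and a $\delta>0$, with $N$ and $1/\delta$ polynomial in $m$, such that every $\delta$-solution determines a solution of the circuit. Each $z_i$ is obtained as $[Y_n-2]$ for a specified step $n$.*

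The proof is in Appendix B. The preceding results give the main theorem.

**Theorem 1.** *Finding an $\varepsilon$-equilibrium of an instance of the slotted game with two beliefs is PPAD-complete. It is PPAD-hard even for $\varepsilon=1$ and $X_a=X_b+d$ with $d$ constant.*

*Proof.* Membership is Lemma 1. For hardness, compose Lemma 3, Lemma 4, Proposition 1 and Lemma 2. ∎

**Remark 1.** Waiting times in the hard instances are polynomially large, so $\varepsilon=1$ is an inverse-polynomial relative error. Unless PPAD is solvable in polynomial time, there is therefore no fully polynomial approximation scheme. Under the same assumption, no deterministic adjustment rule with efficiently computable rounds always reaches a $1$-equilibrium in polynomially many rounds.

### 5.1 The number of equilibria

**Theorem 2.** *For every $n\ge2$ there is an instance of size polynomial in $n$, with $X_a=X_b+d$, that has at least $2^n-3$ equilibria with pairwise different total arrival rates.*

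*Proof.* Read $z_1$ as in Lemma 3, and let $F_0$ and $F_1$ average the indicators that the decoded integer is even and odd, respectively. For a parameter $s\in[-2,2]$, close the loops with the gates $[z_1+F_0-F_1-s]$ and $[0]$.

Apply our constructions with the same size parameters for all $s$. Only one $\beta_n$ varies with $s$, and it does so affinely. The weights $h_j$ of Appendix A, and hence the resulting game, depend continuously on $s$.

Browder's theorem [3] states that the fixed points of a continuous family of self-maps of a compact convex set, indexed by a compact interval, contain a connected set that meets both ends of the interval. It gives a connected set $\mathcal Z$ of pairs $(s,p)$, with $p$ an equilibrium, that meets both $s=-2$ and $s=2$. The circuit values are continuous on $\mathcal Z$.

Let $\mathcal U_j\subseteq\mathcal Z$ be the set where at least $40$ samples are good and decode to $j$. These sets are closed in $\mathcal Z$ and cover it. Two of them can meet only if their indices are consecutive. Points with $s=2$ lie in $\mathcal U_0$, and points with $s=-2$ lie in $\mathcal U_{2^n-1}$.

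Let $0<j<2^n-1$. On $\mathcal U_j$ we have $z_1\in(\frac16,\frac56)$, so $|F_0-F_1-s|\le2\varepsilon_0$. At a point of $\mathcal U_j$ outside $\mathcal U_{j\pm1}$, at least $60$ samples decode to $j$, and so $(-1)^js>0$.

Consequently, for $1\le j\le2^n-3$, the two sets
$$\bigcup_{k<j}\mathcal U_k\cup\big(\mathcal U_j\cap\{(-1)^js\ge0\}\big),\qquad\bigcup_{k>j+1}\mathcal U_k\cup\big(\mathcal U_{j+1}\cap\{(-1)^js\le0\}\big)$$
are nonempty, closed, and cover $\mathcal Z$. They must therefore meet, and a common point lies in $\mathcal U_j\cap\mathcal U_{j+1}$ and has $s=0$. Different $j$ give different circuit values in the game with $s=0$. These values are functions of the total arrival rates. ∎

## 6 Signals with a common prior

Suppose now that one of finitely many states is drawn each day, state $k$ with probability $\pi_k>0$. The state fixes the service-time distribution for the whole day. Given state $k$, the numbers of customers who receive each of finitely many signals $i$ are independent Poisson variables with means $\lambda_{ik}$. Assume $\bar\lambda_i:=\sum_k\pi_k\lambda_{ik}>0$.

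The arrival rates in state $k$ are $n^k=\sum_i\lambda_{ik}p_i$. Let $w^k(n^k)$ be the vector (1) for that state. A customer with signal $i$ assigns probability $\pi_k\lambda_{ik}/\bar\lambda_i$ to state $k$, so her vector of expected waits is $F_i(p)/\bar\lambda_i$, where
$$F_i(p)=\sum_k\pi_k\lambda_{ik}w^k(n^k).$$

This includes the signal mechanism of [16, Section 2.1]. It differs from the fully rational calculation in that paper, which treats service times as independent draws from the posterior mixture.

**Theorem 3.** *In the common-prior game with finite mean service times, all equilibria have the same arrival rates $n^k$ in every state. If the rows of $(\lambda_{ik})$ are linearly independent, the equilibrium is unique. For finitely supported service times and rational data, an $\varepsilon$-equilibrium can be computed in time polynomial in the size, $1/\varepsilon$ and $1/\min_i\bar\lambda_i$.*

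Size is measured as in Definition 2, over all states and signals. One state and one signal give the uniqueness conjectured in [17].

*Proof.* Existence follows from Brouwer's theorem. Fix a state, and let $\mathcal J$ be the Jacobian (2). The $(s,t)$ entry of $\mathcal J+\mathcal J^{\mathsf T}$ is $\mathbb E(X-|I_t-I_s|)^+$. This is the expected length of $[I_s,I_s+X)\cap[I_t,I_t+X)$, the classical representation of the triangular kernel. Hence
$$2\xi^{\mathsf T}\mathcal J\xi=\mathbb E\int\Big(\sum_t\xi_t\mathbf 1\{I_t\le r<I_t+X\}\Big)^2dr.$$
With positive probability nobody arrives. Then $I_t=t\tau$, and the indicators are linearly independent. So the expression is positive for $\xi\ne0$. Integrating along segments gives
$$\langle F(p)-F(p'),p-p'\rangle=\sum_k\pi_k\langle w^k(n^k)-w^k(n'^k),n^k-n'^k\rangle\ge0,$$
with equality only if $n^k=n'^k$ for all $k$. For two equilibria the left side is nonpositive. This proves both uniqueness statements.

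For computation we use the standard regularized projection method. Assume $\varepsilon\le1$ and put $\tilde F_i=F_i+\varepsilon\bar\lambda_ip_i/4$. This map is strongly monotone with modulus $\alpha=\varepsilon\min_i\bar\lambda_i/4$. By (2) it has a polynomial Lipschitz bound $L>\alpha$. Thus $p\mapsto\Pi(p-\alpha L^{-2}\tilde F(p))$ is a contraction with factor $(1-\alpha^2/L^2)^{1/2}$.

Evaluate waits as in Lemma 1 and round to polynomially many bits. After polynomially many iterations, successive iterates are exponentially close. The added term changes expected waits by at most $\varepsilon/4$, so (2) and (3) show that the next iterate is an $\varepsilon$-equilibrium. ∎

## 7 Conclusion

In the slotted arrival game, private information is compatible with unique and computable arrival rates. Two beliefs that are not tied to a common prior can destroy both properties, with one server and no cost other than waiting.

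A general efficiency guarantee for two beliefs therefore needs further assumptions. Our construction relies on a pattern that alternates between slots and on a specially designed service-time distribution. It leaves open the complexity for geometric service times, for continuous time, and for a fixed relative error.

## Appendix A Proof of Proposition 1

Let $R$ be a multiple of $2N^3$. In this appendix $O(z)$ denotes a quantity bounded in absolute value by $z$ times a fixed polynomial in $N$. All claims hold once $R$ is a sufficiently large polynomial in $N/\delta$.

### A.1 Construction

Set
$$G=\frac{R^2}{N^3},\quad\sigma=\frac1{N^3R},\quad\varepsilon=R^{-8},\quad t_n=G+(3N+1+3n)R\ \ (|n|\le N),\quad T=t_N,$$
$$\ell_k=(3k-1)R+1,\qquad\kappa=1-\frac1{8R}\sum_k\omega_k\ell_k,\qquad\gamma=\kappa/T.$$
Then $0.7\le\kappa\le0.75$, $N^3/2\le\gamma R^2\le N^3$ and $T\le3G/2$. The masses are
$$\Lambda=G+T+\sigma Y^*,\qquad\Lambda_b=1+2\,\#\{n:K_n>0\}\le2N-1.$$

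Step $n$ occupies the slots $(t_{n-1},t_n]$. Its *reflection slot* is the odd slot $k_n=t_{n-1}+R+1$, called *active* if $K_n>0$. Its *drift slots* are the $R/2$ even slots in $(t_{n-1}+2R,t_n]$.

The *reference profile* has $m_0^*=2G$, $m^*_t=2$ for odd $t>G$, and no other mass. Thus $M_t^*=2G$ for $0\le t\le G$, and $M_t^*=G+t+\mathbf 1\{t\text{ odd}\}$ for $t\ge G$. We choose the weights so that its cost $c_b^*$ equals a prescribed function $\psi$, up to a constant, on $[t_0,T]$.

*The prescribed cost.* Write $\psi(t)=\varphi(t)+\frac{\Omega}{8R}\mathbf 1\{t\text{ odd}\}$. Put $S_n=\sum_k\omega_k(K_{n-k+1}+\dots+K_n)$, where $K_n=0$ for $n\le0$. Prescribe $\varphi(t_0)=\varphi(t_0+1)=N^3/16$ and, for $1\le n\le N$,
$$\varphi=\frac{\sigma(S_n-\beta_n)}{8R}\ \text{ on }[t_{n-1}+2R+1,\,t_n+1],\qquad\psi(k_n)=\begin{cases}-\sigma K_n/2,&K_n>0,\\ \sigma(S_g+Z^*)/(8R),&n=g,\\ \sigma,&\text{otherwise.}\end{cases}$$
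Apart from the first two, the prescribed values satisfy $|\varphi|\le1/R$.

The remaining slots form open intervals $(\alpha,\alpha+R)$ with odd endpoints, which we call *arches*. At an odd $t$ in an arch, let $\varphi(t)$ be the linear interpolation of the endpoint values plus $\gamma(t-\alpha)(\alpha+R-t)/2$. At an even $t$, take the mean of the two neighbours.

The second difference of $\varphi$ is $-2\gamma$ at odd slots in arches, positive at the endpoints of arches, and zero elsewhere. So
$$\varphi(t+1)-2\varphi(t)+\varphi(t-1)\ge-\gamma m_t^*\quad(t_0<t<T),\qquad\psi\ge\frac{N^3}{5R}\ \text{ on arches}. \tag{5}$$

*The weights.* Let $\gamma_j=\gamma$ for $j\le t_0$. For $t_0<t\le T$ define $\gamma_t$ by
$$2G\gamma_t=\kappa-\gamma(M^*_{t-1}-2G)-\varphi(t)+\varphi(t-1). \tag{6}$$
Both the right side and $G\gamma$ equal $\kappa+O(1/R)$, so
$$2\gamma_t-\gamma=O(R^{-3})\qquad(t_0<t\le T). \tag{7}$$
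By (5) and (7), the $\gamma_j$ are positive and nonincreasing. Their sum so far is at most $\gamma T=\kappa$. For $j>T$ put $\gamma_j=\min\{\gamma_T,\kappa-\sum_{i<j}\gamma_i\}$. Then
$$h_j=\gamma_j+\frac1{8R}\sum_k\omega_k\mathbf 1\{j\le\ell_k\},\qquad H=4T,$$
defines a linear game.

We have $c_b^*(t)-c_b^*(t-1)=(m^*_t+m^*_{t-1})/2-\sum_jh_jm^*_{t-j}$. For $t>t_0$ this equals
$$1-2G\gamma_t-\gamma(M^*_{t-1}-2G)-\frac1{8R}\sum_k\omega_k\big(\ell_k+(-1)^t\big),$$
which is $\psi(t)-\psi(t-1)$ by (6).

Since $2G\gamma\ge4/3$, the increment is at most $-4/3$ for $2\le t\le G$, and it is negative for $G<t\le t_0$. Also $c_b^*(0)=G$ and $c_b^*(1)\le2G$. Hence $c_b^*(t)\ge c_b^*(t_0)$ for all $t\le t_0$, and
$$c_b^*(t)-c_b^*(T)\ge N^3/16-1\qquad(t\le t_0+1). \tag{8}$$

### A.2 Analysis of an arbitrary $\varepsilon$-equilibrium

Write $\min_tc_a(t)=G+c$, and define
$$y_t=c_a(t)-G-c\ge0,\qquad u_t=M_t-G-c-t=y_t+m_t/2\ge0.$$
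Let $x_t=u_t$ for even $t$ and $x_t=1-u_t$ for odd $t$. For $t\ge1$ we have $2y_t=u_t+u_{t-1}-1$ and $m_t=u_t-u_{t-1}+1$. Equivalently,
$$2y_t=(-1)^t(x_t-x_{t-1}),\qquad m_t=\begin{cases}x_t+x_{t-1},&t\text{ even},\\2-x_t-x_{t-1},&t\text{ odd}.\end{cases} \tag{9}$$

Put $D_t=M_t-M_t^*$. Since $a$ uses slot $0$, we have $D_0=2c+O(\varepsilon)$. For $t\ge G$ we have $D_t=c+(-1)^tx_t$. At $t=T$ this gives
$$c+x_T=\sigma Y^*, \tag{10}$$
and in particular $c\le\sigma Y^*$.

Let $U^+$ and $U^-$ be the sums of $2y_t$ over the even and the odd $t>t_{-N}$, respectively. By (9) they are the upward and downward variations of $x$ on $[t_{-N},T]$. Define
$$\rho=1/R+|c|+\max_{t\ge t_{-N}}|x_t|+U^++U^-.$$

**Step 1: $\rho\le9N^2$.** If $a$ uses $t\ge1$, then $u_t\le1+2\varepsilon$. Considering the last slot up to $t$ that $a$ uses, we get
$$\max\{m_0,G+c+t\}\le M_t\le\max\{m_0,G+c+t+2\}+\Lambda_b.$$
Since $m_0+\Lambda_b<\Lambda$, the case $t=T$ gives $c\ge-2-\Lambda_b$. It follows that $|D_t|\le7N$ for all $t$, and $|x_t|\le10N$ for $t\ge G$. Thus $|c_b-c_b^*|\le14N$, and by (8) type $b$ uses no slot up to $t_0+1$.

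The slots $1,\dots,G/2$ are empty, because there $c_a(t)\ge m_0-t>G+c+1$. Each slot $1\le t\le t_0$ is empty or has $y_t\le\varepsilon$, so $u_t=|u_{t-1}-1|+O(\varepsilon)$. Iterating from $u_0=G+c+O(\varepsilon)$ gives
$$x_t=\operatorname{dist}(c,2\mathbb Z)+O(T\varepsilon)\qquad(t_{-N}\le t\le t_0). \tag{11}$$

Put $v_t=(u_t-1)^+$. If $a$ uses $t\ge1$, then $v_t\le2\varepsilon$ and $y_t\le\varepsilon$. Otherwise $v_t\le(v_{t-1}+m_t^b-1)^+$ and $y_t\le v_{t-1}+m_t^b$. The recursion $\tilde v_t=(\tilde v_{t-1}+m_t^b-1)^+$, started from zero at $t_{-N}$, is at most $\Lambda_b$ and is positive at most $\Lambda_b$ times. By (11), $v_t\le\tilde v_t+O(T\varepsilon)$. Hence
$$U^++U^-\le2(\Lambda_b^2+\Lambda_b)+O(T^2\varepsilon)\le8N^2,$$
and $\rho\le9N^2$.

**Step 2: the cost of type $b$.** For $t_0\le t\le T$, equation (4) gives
$$c_b(t)-c_b^*(t)=\kappa c+y_t-\frac{r_t}{8R}-L_t,$$
where $L_t=\sum_j\gamma_jD_{t-j}$ and $r_t=\sum_k\omega_k\sum_{j=1}^{\ell_k}(-1)^{t-j}x_{t-j}$. Each $\ell_k$ is odd, so pairing terms by (9) gives
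$$r_t=\sum_k\omega_k\sum_{\substack{t-\ell_k<s<t\\ s\text{ odd}}}2y_s+\begin{cases}-\sum_k\omega_kx_{t-\ell_k},&t\text{ even},\\ \Omega x_{t-1},&t\text{ odd}.\end{cases} \tag{12}$$

Since $D_s=D_0$ for $0\le s\le G/2$ and $\gamma_j=\gamma$ for $j\le G$, for $t_0\le t<T$ we have
$$L_{t+1}-L_t=\gamma_{t+1}D_0+\gamma(D_t-D_0)=(2\gamma_{t+1}-\gamma)c+\gamma(-1)^tx_t+O(\varepsilon).$$
Summing, and using (7) and (9), gives $L_t-L_{t_0}=O(\rho R^{-2})$.

Define $B_t=y_t-c_b(t)+\min_sc_b(s)$. We have shown that
$$B_t=e-\psi(t)+\frac{r_t}{8R}+O(\rho R^{-2})\qquad(t_0\le t\le T), \tag{13}$$
where the constant $e$ is chosen to make the error zero at $t_0$. The equilibrium conditions for $b$ read
$$B_t\le y_t\ \text{ for all }t,\qquad y_t\le B_t+\varepsilon\ \text{ if $b$ uses }t. \tag{14}$$

We have $|r_t|\le2\rho$, and $\psi=O(R^{-2})$ on drift slots. Some drift slot has $y_t\le\rho/R$, so $e\le5\rho/(4R)+O(R^{-2})$. Therefore
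$$B_t\le2\rho/R-\psi(t)+O(R^{-2}). \tag{15}$$
By (5), Step 1 and $N\ge100$, type $b$ uses no slot in an arch. Moreover, $y_t=O(1/R)$ in every nonempty slot.

**Step 3: $\rho=O(1/R)$.** In this step all slots lie in $[t_{-N},T]$. By (9), $x_t^2-x_{t-1}^2\le2y_tm_t$. Also $\sum y_tm_t\le\varepsilon\Lambda_a+O(1/R)\Lambda_b=O(1/R)$. Thus
$$x_t^2\le x_s^2+O(1/R)\qquad(s\le t). \tag{16}$$
With (11) this gives $x_t<2$. We have $x_t\ge0$ in even slots, $x_t=2-x_{t-1}>0$ in empty odd slots, and $x_t\ge-2y_t$ in the other odd slots. So $\mu:=\min x_t$ is at least $-O(1/R)$.

We claim that $\mu=O(1/R)$. For $c\ge0$ this follows from (10) and (11). Suppose then that $c<0$ and $\mu>\Lambda_b/R$. The same two equations give
$$U^+-U^-=x_T-x_{t_{-N}}\ge\sigma/2.$$
Every even slot after $t_{-N}$ has mass at least $2\mu$. So at most $\Lambda_b/(2\mu)<R/2$ of them are not used by $a$. These exceptional slots are used by $b$, and are therefore drift slots.

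Some drift slot $t'$ is used by $a$, so $B_{t'}\le\varepsilon$. For an exceptional slot $t$, equations (12)–(14) give
$$y_t\le B_t-B_{t'}+2\varepsilon=O\big((U^++U^-)/R\big)+O(R^{-2})=O(U^+/R).$$
Summing over even slots gives $U^+\le2T\varepsilon+(\Lambda_b/\mu)\,O(U^+/R)$. Since $2T\varepsilon\le U^+/2$, the claim follows.

Now (16) and (10) show that $x_T$ and $c$ are $O(R^{-1/2})$. By (11) and (16), $x_{t_{-N}}=|c|+O(T\varepsilon)$ and every $x_t$ is $O(R^{-1/2})$. So every odd slot has mass at least one, and at most $\Lambda_b$ of them are not used by $a$. Hence $U^-=O(1/R)$. Since $x_{t_{-N}}\le\mu+U^-$, we obtain in turn that $c$, $x_T$, $U^+$ and $\rho$ are $O(1/R)$.

**Step 4: equations (P1), (P2) and (P4).** After $t_0$ we have $\psi\ge\sigma$, except in drift slots, active reflection slots and $k_g$. By (15), $B_t<-\varepsilon$ wherever $\psi(t)\ge\sigma$, so $b$ uses only those three kinds of slots.

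Every odd slot after $t_0$ has mass $2+O(1/R)$. By the choice of $\Lambda_b$, type $b$ therefore puts mass more than $1/2$ in the drift slots and $k_g$ together. In those slots $\psi=O(R^{-2})$, so (13) and (14) give $e\ge-O(R^{-2})$. With the upper bound from Step 2, $e=O(R^{-2})$. Define
$$C=c/\sigma,\qquad E=8Re/\sigma,\qquad Y_n=x_{t_n}/\sigma\ge0\quad(0\le n\le N).$$
Then (P1) and (P4) follow from (11) and (10).

For $t>t_0$ we have $y_t\ge B_t^+$, with equality within $\varepsilon$ unless the slot is empty. Only even slots can be empty. So (9) gives
$$x_t=O(\varepsilon)+\begin{cases}\max\{|x_{t-1}|,\ x_{t-1}+2B_t\},&t\text{ even},\\ x_{t-1}-2B_t^+,&t\text{ odd}.\end{cases}$$

During step $n$, and up to $O(R\varepsilon)$, the value $x_t$ stays at $\sigma Y_{n-1}$ until slot $k_n$. There it falls by $2y_{k_n}=\sigma K_n+O(R^{-2})$, by (13). The next slot replaces it by its absolute value. After that it changes only in drift slots, by $2B_t^+$ in each.

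For a drift slot $t$ of step $n$, we have $t-\ell_k\in(t_{n-k},t_{n-k}+R)$. So (11) and (12) give $r_t=\sigma(S_n-\sum_k\omega_kY_{n-k})+O(R^{-2})$. By (13),
$$B_t=\frac\sigma{8R}\Big(\beta_n+E-\sum_k\omega_kY_{n-k}+O(1/R)\Big).$$
Summing $2B_t^+$ over the $R/2$ drift slots proves (P2) with error $O(1/R)$.

**Step 5: equation (P3).** Put $Z=E+\Omega Y_{g-1}-Z^*$. The odd case of (12) gives
$$B_{k_g}=\frac\sigma{8R}\big(Z+O(1/R)\big).$$
If $Z>\delta$, then $y_t>\varepsilon$ in $k_g$ and in all active reflection slots. Type $b$ alone then fills them, with mass $\Lambda_b+1+O(1/R)$, which is impossible. So $Z\le\delta$, and hence $E\le7$.

Suppose that $Y_0>6N+13$. By (P2), every $Y_n$ then exceeds $13$, all the positive parts vanish, and $Y_N\le Y_0+O(1/R)$. But (P1) and (P4) force $C<0$ and $Y_N\ge Y_0+1-O(1/R)$. This contradiction shows that $Y_0\le6N+13$.

Since $Y_n\le Y_{n-1}+7$, all $Y_n$ are at most $13N+13$. The drift slots thus hold total mass at most $NR\sigma(13N+14)<1/2$. So $b$ uses $k_g$, and (14) gives $Z\ge-O(1/R)$. This proves (P3). ∎

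## Appendix B Proof of Lemma 4

### B.1 Construction

Let $\ell$ be an integer, to be chosen, and put $A=(9/8)^{2\ell}$ and $\eta=(7/8)^{4\ell}\le A^{-2}$. Let $\ell'$ be the largest integer for which $A'=(9/8)^{2\ell'}\le1/(4\eta)$. Then $\ell'\le3\ell$, and $\theta:=A'\eta$ lies in $[\frac16,\frac14]$.

*Normal form.* Introduce inputs $v_1,v_2$, and replace the two loop equations by the gates
$$z_1=\Big[1+\frac{17v_2}{9\theta}\Big],\qquad z_2=\Big[2+\frac{9v_1+8v_2}{9\theta}\Big]. \tag{17}$$
Compute each gate $[f]$ in three stages.

1. For each argument $v$, compute $\bar v=((3-v)/6)^+$.
2. Using $v=3-6\bar v$ where needed, write $1-f$ with nonpositive slopes. Compute $v'=((1-f)/Q)^+$, where the absolute constant $Q$ makes this at most one for all arguments in $[-3,3]$.
3. Compute $(1-Qv')^+$, which equals $[f]$.

We obtain variables $v_1,\dots,v_q$, with $q=O(m)$, and equations
$$v_i=\Phi_i:=\Big(\alpha_i-\sum_{j<i}\alpha_{ij}v_j\Big)^+\qquad(i\ge3).$$
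Here $\alpha_{ij}\ge0$, and $|\alpha_i|+\sum_j\alpha_{ij}$ is bounded by an absolute constant. Order the variables so that $v_{q-1}$ and $v_q$ represent $z_{m-1}$ and $z_m$.

*The program.* We use five instructions.

| Name | $(K,\beta)$ |
|---|---|
| idle | $(0,-1)$ |
| read $i$ | $\big(2,\ 8(\alpha_i+2\sum_j\alpha_{ij})/A\big)$ for $i\ge3$; $(2,-1)$ for $i=1,2$ |
| amplify | $(7/2,6)$ |
| raise | $(0,5)$ |
| drop | $(5,-1)$ |

Put $L=16\ell$ and $s_i=5L(3q^2i+i^2)$. The sum $s_i+s_j$ determines $i+j$ and $i^2+j^2$, hence the pair $\{i,j\}$. This is a variant of the Sidon sets of [7].

*Block $i$* starts at step $s_i$ and consists of the following, in order:

- one read step and $L$ idle steps;
- $2\ell$ amplify steps, or $2\ell'$ if $i\le2$, the last of which is step $o_i$;
- $4\ell$ raise steps, or $8\ell$ if $i=1$, after which the state is denoted $\bar Y_i$;
- one idle step and one drop step.

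The block ends by step $s_i+2L$. Steps outside blocks are idle. The program ends with the last raise of block $q$. The test step $g$ is the idle step after the raises of block $q-1$.

For $j<i$ and $i\ge3$, give the lag $s_i-o_j$ the weight $8\alpha_{ij}/A$. These lags are distinct by the Sidon property. All other lags $k\ge2$ have weight zero. Finally put
$$Y^*=5-\eta,\qquad Z^*=5\Omega-2\eta,\qquad\delta=\eta^2/N.$$

In this appendix $O(\cdot)$ hides an absolute constant. The symbol $o(z)$ denotes a quantity bounded by $z/A$ times a fixed polynomial in $q$ and $\ell$. A choice $\ell=O(\log q)$ makes every $o(1)$ below as small as needed, and keeps $N$ and $1/\delta$ polynomial. In particular $\sum_{k\ge2}k\omega_k=o(1)$, so Definition 3 is satisfied.

### B.2 Analysis of an arbitrary $\delta$-solution

Define $v_i=Y_{o_i}-2$ and $W_n=\sum_{k\ge2}\omega_kY_{n-k}$. Let $I$ be the largest $Y_n$ over the indices outside blocks, including $n\le0$.

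**Step 1: unintended connections are weak.** Let $n$ be in block $i$, and let $k=s_{i'}-o_j$ be one of the chosen lags. Then
$$n-k=(s_i-s_{i'}+s_j)+(n-s_i)+(o_j-s_j).$$
The first term is a multiple of $5L$, and the other two have sum in $(L,4L]$. So $n-k$ lies in a block $j'$ only if $s_i+s_j=s_{i'}+s_{j'}$ and $n-s_i<L$. Since $j\ne i'$, this forces $i'=i$.

Hence $W_n=o(I)$ in amplify and raise steps. In the read step of block $i\ge3$,
$$W_n=\frac8A\sum_j\alpha_{ij}(2+v_j)+o(I).$$

**Step 2: coarse bounds.** Equation (P3) gives $E\le6$, so $Y_n\le\max\{Y_{n-1},12\}+\delta$. By (P1) and (P4), either $Y_0\le6$ or $Y_N\ge Y_0+4$. In both cases $Y_0\le9$. Thus all $Y_n\le13$, and $W_n=o(1)$.

Up to an error $\delta$, a raise step is
$$Y_n=\max\big\{Y_{n-1},\ \tfrac78Y_{n-1}+\tfrac18(5+E-W_n)\big\}. \tag{18}$$
So $\bar Y_i\ge5+E-o(1)$, and (P3) gives $E\le o(1)$.

Up to $\delta$, an idle step now keeps the state $Y$, and a drop maps it to $|Y-5|$. Read and amplify steps give at most $\max\{Y,9/2\}$, and a raise gives at most $\max\{Y,5+o(1)\}$. Hence $Y_n\le\max\{Y_0,5\}+o(1)$.

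If $C\ge0$, then (P4) gives $Y_0\le5+o(1)$. If $C<0$, it gives $Y_N\ge Y_0+5-o(1)$, so $Y_0=o(1)$. In both cases all $Y_n\le5+o(1)$. Equations (P3) and (P4) now yield $E=o(1)$, $\bar Y_i=5+o(1)$ and $C=o(1)$. Therefore $I=o(1)$ and $Y_{o_i}\le9/2+o(1)$. In particular, every $v_i$ lies in $[-3,3]$.

**Step 3: the outputs determine $C$ and $E$.** Each raise phase starts below $5+E$. Iterating (18), with Step 1, gives
$$\bar Y_1=5+E+o(I+\eta),\qquad\bar Y_i=5+E-\eta(3-v_i)+o(I+\eta)\quad(i\ge2).$$
Substituting in (P3) and (P4) gives
$$2E=\eta(1-v_{q-1})+o(I+\eta),\qquad C+E=\eta(2-v_q)+o(I+\eta). \tag{19}$$
Outside blocks the state is $|C|$ or some $|\bar Y_i-5|$, up to $O(N\delta)$. Hence $I=O(\eta)+o(I)$, so $I=O(\eta)$. All the errors in this step are therefore $o(\eta)$.

**Step 4: the gates are correct.** As long as $Y_{n-1}\le7/2$, an amplify step satisfies
$$Y_n-2-\frac E{17}=-\frac98\Big(Y_{n-1}-2-\frac E{17}\Big)+o(\eta). \tag{20}$$
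For $i\ge3$, Step 1 shows that amplification starts from $2+\Phi_i/A+O(\eta)$. If $\Phi_i\le1+o(1)$, then (20) applies throughout the phase and gives $v_i=\Phi_i+o(1)$.

The bound on $\Phi_i$ holds in the first two stages of the normal form, because all $v_j\in[-3,3]$. It then holds in the third, because $v'\ge-o(1)$. So every gate, including (17), is satisfied within $o(1)$.

**Step 5: the loops close.** The values $v_{q-1}$ and $v_q$ are within $o(1)$ of $[0,1]$. By (19),
$$-o(\eta)\le E\le\eta/2+o(\eta),\qquad C>0,\qquad C+E\le2\eta+o(\eta).$$
Amplification therefore starts from $2-C+o(\eta)$ in block $1$, and from $2-E+o(\eta)$ in block $2$. Since $A'\eta\le1/4$, equation (20) applies throughout both phases. It gives
$$v_1=-A'\Big(C+\frac E{17}\Big)+o(1),\qquad v_2=-\frac{18}{17}A'E+o(1).$$
Substituting these expressions in (17) and using (19), we get $z_1=v_{q-1}+o(1)$ and $z_2=v_q+o(1)$. After clipping the values to $[0,1]$, every equation of the two-loop circuit holds within $\varepsilon_0$. ∎
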